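\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\HH}{\mathbb H}
\newcommand{\V}{\mathbb V}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\textbf{A sharp noise threshold for the existence of optimal feedback controls for quasilinear SPDEs with a plateau in the flux}}
\author{Claude}
\date{Autonomous unpublished manuscript}
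\maketitle

\begin{abstract}
We study Lipschitz feedback control of $\mathrm dX=[\dv a(\nabla X)+R(X)+\Phi(t,X)]\dd t+B\dd W$ on the torus. The noise is spatially homogeneous and has some positive Sobolev regularity. The flux $a$ is continuous, monotone and coercive, has $p$-growth with $p\ge2$, and is constant on some open set. In dimension two or more we impose a geometric condition, which holds for the widely degenerate $p$-Laplacian and cannot be dropped. We prove that optimal controls exist for all initial data, all one-sided Lipschitz first-order terms $R$, and all running costs that are lower semicontinuous in the norm of $W^{1,p}$, if and only if the noise does \emph{not} take values in $H^{1/2}$. For $R=0$, one explicit cost and suitable initial data, the exact threshold is $H^1$. In particular, a recent existence theorem for equations with fully local monotone coefficients is false as stated. The mechanism is a regularization by noise: beyond the $H^{1/2}$ threshold, $\nabla X$ avoids the plateau of $a$ almost everywhere, under every adapted square integrable force.
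\end{abstract}

\section{Introduction}

Let $\T^d=(\R/2\pi\mathbb Z)^d$ carry its normalized Lebesgue measure, and fix $p\in[2,\infty)$. Write $\HH$ for the real functions of mean zero in $L^2(\T^d)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Put $\V=\HH\cap W^{1,p}(\T^d)$ and $\|u\|_\V=\|\nabla u\|_{L^p}$. Both embeddings in the Gelfand triple
\[\V\subset\HH\subset\V^*\]
are compact. Let $W$ be a cylindrical Wiener process on $\HH$, over a stochastic basis $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ with the usual conditions.

On a fixed interval $[0,T]$ we consider
\begin{equation}\label{state}
\mathrm dX_\Phi=\big[\dv a(\nabla X_\Phi)+R(X_\Phi)+\Phi(t,X_\Phi)\big]\dd t+B\dd W,\qquad X_\Phi(0)=u_0\in\HH .
\end{equation}
Here $a:\R^d\to\R^d$ is monotone, $R:\V\to\HH$ is a term of order at most one, and $B$ is a Fourier multiplier with symbol $(b_k)$. Problem $(\mathcal P)$ asks for a minimizer of
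\begin{equation}\label{cost}
J(\Phi)=\E\Big[\int_0^T\big[f(t,X_\Phi)+g(\Phi(t,X_\Phi))\big]\dd t+h(X_\Phi(T))\Big]
\end{equation}
in a set $\U$ of uniformly Lipschitz feedbacks.

Lisei (2002) solved this problem for the stochastic Navier--Stokes equation. Coayla-Teran et al.\ (2020) extended her argument to locally monotone equations. They assume strong monotonicity in the leading variable, which makes the states along a minimizing subsequence converge strongly in $L^2(0,T;\V)$. Zong (2025, Theorem 4.6) states that no such assumption is needed. According to that theorem, $(\mathcal P)$ is solvable for drifts that are fully locally monotone in the sense of R\"ockner, Shang and Zhang (2024), and for running costs that are merely lower semicontinuous in the norm of $\V$.

Our aim is to find out how much of this statement is true for \eqref{state}. The interesting case is that of a flux that is constant on an open set, a \emph{plateau}. Examples are the integrated one-dimensional Stefan problem and the widely degenerate $p$-Laplacian, $a(z)=(|z|-1)_+^{p-1}z/|z|$, of Brasco, Carlier and Santambrogio (2010). The answer depends on
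\[\|B\|_s^2=\sum_{k}|k|^{2s}b_k^2,\]
which is finite exactly when $BW$ takes values in $H^s$. Suppose that $a$ has a plateau and that the hypotheses of Section 2 hold. They include $\|B\|_\sigma<\infty$ for some $\sigma>0$, and a geometric condition on $a$ that is automatic for $d=1$. We prove the following.
\begin{itemize}
\item Problem $(\mathcal P)$ is solvable for every $R$, every $u_0$ and every admissible cost if and only if $\|B\|_{1/2}=\infty$ (Theorem \ref{main}). The amplitude of the noise plays no role, and the noise may be absent from most Fourier modes.
\item Take the explicit cost \eqref{model}, and $u_0\in\V$ whose gradient lies in the plateau on a set of positive measure. For $R=0$ an optimal control exists if and only if $\|B\|_1=\infty$. For $R=-(-\Delta)^\gamma$ with $0<\gamma<\frac12$, the condition is $\|B\|_{1-\gamma}=\infty$ (Theorem \ref{modelthm}).
\end{itemize}
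Our terminal costs are defined on $\HH$, as in Coayla-Teran et al.\ (2020). We do not decide whether, for $R=0$ and $\|B\|_{1/2}<\infty=\|B\|_1$, \emph{every} admissible cost has a minimizer.

Both results come from a study of the \emph{mushy region}, the set on which $\nabla X$ lies in the plateau. Its appearance and disappearance in the deterministic Stefan problem were studied by Bertsch, de Mottoni and Peletier (1986). For the stochastic Stefan problem see Barbu and Da Prato (2002) and Droniou, Khan and Le (2023). Other effects of noise on equations with gradient nonlinearities were found by Bechtold and Wichmann (2022) and by Bl\"omker and Rimmele (2023). We know of no earlier result in which spatial roughness of the noise replaces strict monotonicity.

Several ideas in the proofs are classical. Nonexistence through fine oscillations goes back to the examples of Bolza and Young; see Young (1969). That weak convergence to extreme points is strong is due to Visintin (1984). Our energy balance at small scales is of the type used by Constantin, E and Titi (1994). The new step combines that balance with monotonicity. While a mollified gradient lies in the plateau, its drift is bounded by the small-scale dissipation, and hence, at suitable scales, by its own quadratic variation. An argument modelled on Tanaka's formula then shows that it cannot converge there as the mollification is removed.

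Section 2 lists the hypotheses. Section 3 recalls well-posedness and studies the mushy region. Section 4 proves existence and nonexistence of optimal controls. Section 5 gives examples and an application to a forward-backward equation.

\section{Preliminaries}

Sums over $k$ run over $\mathbb Z^d\setminus\{0\}$, and $|u|_s^2=\sum_k|k|^{2s}|\hat u(k)|^2$. The positive constants $c,C$ may change from line to line. Let $\M$ be the open set of points near which $a$ is constant, and put
\[N(z)=\{y\ne z:\ (a(y)-a(z))\cdot(y-z)=0\}.\]

\begin{hypothesis}\label{hA}
The flux $a$ is continuous, and for all $y,z\in\R^d$:
\begin{itemize}
\item[(A.1)] (Monotonicity) $(a(y)-a(z))\cdot(y-z)\ge0$.
\item[(A.2)] (Coercivity and growth) $a(z)\cdot z\ge c|z|^p-C$ and $|a(z)|\le C(1+|z|^{p-1})$.
\item[(A.3)] (Geometry) If $z$ lies in the convex hull of $N(z)$, then $z\in\M$.
\end{itemize}
\end{hypothesis}

\begin{remark}\label{geometry}
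Condition (A.3) holds if $a$ is strictly monotone. For $d=1$ it follows from (A.1). It also holds for $a(z)=\varphi(|z|)z/|z|$ when $\varphi$ vanishes on $[0,1]$ and increases strictly on $[1,\infty)$. Indeed, if $\vartheta$ is the angle between $y$ and $z$, the product in (A.1) equals
\[\big(\varphi(|y|)-\varphi(|z|)\big)(|y|-|z|)+(1-\cos\vartheta)\big(\varphi(|y|)|z|+\varphi(|z|)|y|\big).\]
For $y\ne z$ this vanishes only if both points lie in the closed unit ball, and every boundary point of the ball is extreme.

Under Hypothesis \ref{hA}, \emph{$a$ is strictly monotone if and only if $\M=\emptyset$}. To see the nontrivial direction, let $y\in N(y')$ and $z=(y+y')/2$. The numbers $(a(y)-a(z))\cdot(y-y')$ and $(a(z)-a(y'))\cdot(y-y')$ are nonnegative and have sum zero. Hence $y,y'\in N(z)$, and $z\in\M$.
\end{remark}

\begin{hypothesis}\label{hR}
The map $R:\V\to\HH$ is continuous, and for $u,u'\in\V$,
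\[\|R(u)\|\le C(1+\|u\|_\V),\qquad (R(u)-R(u'),u-u')\le C\|u-u'\|^2 .\]
\end{hypothesis}

\begin{hypothesis}\label{hB}
$\widehat{Bu}(k)=b_k\hat u(k)$ with $b_k=b_{-k}\ge0$, and $\|B\|_\sigma<\infty$ for some $\sigma>0$.
\end{hypothesis}

Fix $\eta,\lambda,\alpha>0$. As in the works cited above, $\U$ consists of the maps $\Phi:[0,T]\times\HH\to\HH$ with
\begin{equation}\label{adm}
\|\Phi(0,0)\|^2\le\eta,\qquad\|\Phi(t,u)-\Phi(t',u')\|^2\le\lambda|t-t'|^2+\alpha\|u-u'\|^2 .
\end{equation}
The further conditions (C.2)--(C.4) of Zong (2025) follow from \eqref{adm}, with suitable constants.

\begin{hypothesis}\label{hF}
The function $f:[0,T]\times\V\to\R_+$ is Borel, and each $f(t,\cdot)$ is lower semicontinuous in the norm of $\V$. The function $g:\HH\to\R_+$ is weakly sequentially lower semicontinuous, and $h:\HH\to\R_+$ is lower semicontinuous.
\end{hypothesis}

We allow the value $J=+\infty$. Our model cost penalizes the mushy region:
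\begin{equation}\label{model}
J_0(\Phi)=\E\int_0^T\Big[\int_{\T^d}\chi_0(\nabla X_\Phi)\dd x+\|\Phi(t,X_\Phi)\|^2\Big]\dd t,\qquad\chi_0(z)=1\wedge\operatorname{dist}(z,\R^d\setminus\M).
\end{equation}
Here $f$ is bounded and Lipschitz on $\V$, $g$ is convex and continuous, and $h=0$. So $J_0$ also satisfies (F.1)--(F.3) of Zong (2025).

Finally, a \emph{complete Bernstein function} is a finite function on $(0,\infty)$ of the form
\begin{equation}\label{bern}
M(\tau)=c_1+c_2\tau+\int_0^\infty(1-e^{-y\tau})\,\mathfrak m(y)\dd y,
\end{equation}
with $c_1,c_2\ge0$ and $\mathfrak m$ completely monotone. We use three facts from Schilling, Song and Vondra\v cek (2012, Chapters 6 and 7). These functions form a convex cone that is closed under finite pointwise limits. The cone contains $\tau^\gamma$ for $0\le\gamma\le1$. If it contains $M\not\equiv0$, it also contains $\tau/M(\tau)$.

\section{Well-posedness and the mushy region}

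In this section we assume (A.1), (A.2) and Hypothesis \ref{hB}. Condition (A.3) is not used.

\begin{definition}\label{def}
Let $F\in L^2(\Omega\times(0,T);\HH)$ be progressively measurable. A \emph{solution with force $F$} is a continuous adapted $\HH$-valued process $X$ such that $\E[\sup_t\|X\|^2+\int_0^T\|X\|_\V^p\dd t]<\infty$ and
\[X(t)=u_0+\int_0^t[\dv a(\nabla X)+F]\dd t'+BW(t)\quad\text{in }\V^*.\]
Its \emph{mushy region} is $\{(\omega,t,x):\nabla X\in\M\}$. The word \emph{null} refers to $\mathbb P\otimes\mathrm dt\otimes\mathrm dx$.
\end{definition}

Let $R$ satisfy Hypothesis \ref{hR} and let $\Phi\in\U$. The drift $A$ of \eqref{state} is hemicontinuous, and
\begin{gather*}
\langle A(t,u)-A(t,u'),u-u'\rangle\le C\|u-u'\|^2,\\
\langle A(t,u),u\rangle\le C(1+\|u\|^2)-c\|u\|_\V^p,\qquad\|A(t,u)\|_{\V^*}\le C(1+\|u\|_\V^{p-1}),
\end{gather*}
uniformly in $\Phi$. In particular, $A$ is fully locally monotone. Under these conditions the Krylov--Rozovskii theorem gives a unique solution $X_\Phi$, and It\^o's formula holds for its squared $\HH$-norm (Liu and R\"ockner 2015, Theorems 4.2.4 and 4.2.5). The process $X_\Phi$ is a solution with force $R(X_\Phi)+\Phi(\cdot,X_\Phi)$, and the usual energy estimate reads
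\begin{equation}\label{apriori}
\sup_{\Phi\in\U}\E\Big[\sup_{t\le T}\|X_\Phi\|^2+\int_0^T\|X_\Phi\|_\V^p\dd t\Big]<\infty .
\end{equation}
We write $X_0$ for the state with $\Phi=0$. We call $u_0$ a \emph{mushy datum} if $u_0\in\V$ and $\{\nabla u_0\in\M\}$ has positive measure. Smooth mushy data exist whenever $\M\neq\emptyset$: take $u_0$ affine on a small ball, with slope in $\M$.

\begin{theorem}\label{mushy}
\begin{itemize}
\item[(i)] Let $s\in[\frac12,1]$ and $\|B\|_s=\infty$. Then every solution whose force satisfies $\E\int_0^T|F|_{2s-1}^2\dd t<\infty$ has a null mushy region. For $s=\frac12$ this covers all forces in Definition \ref{def}.
\item[(ii)] Let $\|B\|_{1/2}<\infty$ and let $\mathcal K\subset\HH$ be compact. There is a sine series $\phi=\phi(x_1)\in\HH$ with the following property. The mushy region is null whenever $F=\eps\phi+\xi Y$, where $\eps>0$ is a constant, $\xi\in L^2(\Omega\times(0,T))$, and $Y$ takes values in $\mathcal K$.
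\item[(iii)] Let $M$ be a complete Bernstein function, possibly zero, such that
\begin{equation}\label{Mcond}
\lim_{\tau\to\infty}\frac{M(\tau)}{\sqrt\tau}=0,\qquad\sum_k\frac{|k|^2b_k^2}{1+M(|k|^2)}<\infty .
\end{equation}
If $R=-M(-\Delta)$ and $u_0$ is a mushy datum, then the mushy region of $X_0$ is not null.
\end{itemize}
\end{theorem}

In (iii), $R:\V\to\HH$ is linear, compact and dissipative, so Hypothesis \ref{hR} holds.

The proof rests on two lemmas. Fix a solution $X$ with force $F$, and write $v=\nabla X$ and $\theta=a(v)$. Constants may depend on $X$ and $F$. Convolutions are taken over $\R^d$, with functions extended periodically.

\begin{lemma}\label{balance}
Let $\varrho$ be an even Schwartz probability density on $\R^d$. Put $n(k)=1-\hat\varrho(k)^2$, $\bar v=\varrho*v$, and
\[\mathcal C(x)=\int_{\R^d}\varrho(x-y)\big(a(v(y))-a(\bar v(x))\big)\cdot\big(v(y)-\bar v(x)\big)\dd y\ \ge0 .\]
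Then, in the sense of absolutely continuous functions on $[0,T]$,
\begin{equation}\label{khm}
\frac{\mathrm d}{\mathrm dt}\E\sum_kn(k)|\hat X(k)|^2+2\E\int_{\T^d}\mathcal C\dd x=2\E\sum_kn(k)\hat F(k)\overline{\hat X(k)}+\sum_kn(k)b_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
The term $a(\bar v(x))$ contributes nothing to the integral, so $\mathcal C=\varrho*(\theta\cdot v)-(\varrho*\theta)\cdot\bar v$. Subtract It\^o's formula for $\|\varrho*X\|^2$ from that for $\|X\|^2$. The stochastic integrals are martingales, and taking expectations gives \eqref{khm}.
\end{proof}

We now use the probability density $\rho(x)=c\exp(-\sqrt{1+|x|^2})$, chosen because
\[|\nabla^2\rho|\le C\rho .\]
Fix $c_0\in(0,\frac12]$ such that $\hat\rho\ge\frac12$ on the ball of radius $2c_0$. For $0<r\le1$ let $\rho_r=r^{-d}\rho(\cdot/r)$. For a function $u$ write $u_r=\rho_r*u$. Define
\begin{gather*}
q_r=\sum_k\hat\rho(rk)^2b_k^2\,k\otimes k,\qquad\beta_r=\sum_k(|k|\wedge r^{-1})^2b_k^2,\\
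E_r=\E\int_0^T\sum_k(|k|\wedge r^{-1})^2|\hat F(k)||\hat X(k)|\dd t .
\end{gather*}
The matrix $q_r$ is nonnegative, and $\tr q_r\le C\beta_r$. We use the measure $\mathrm d\mu=t\dd\mathbb P\dd t\dd x$. Its weight $t$ removes the initial datum from the estimates.

Call an $\R^d$-valued field $w(\omega,t,x)$ \emph{regular} if it is adapted, bounded and Lipschitz in $(t,x)$, uniformly in $\omega$. The regular fields
\begin{equation}\label{dense}
w^{(j)}(t)=j\int_{(t-1/j)_+}^t\rho_{1/j}*\big(v\mathbf 1_{\{|v|\le j\}}\big)(t')\dd t'
\end{equation}
converge to $v$ in $L^2(\mu)$.

\begin{lemma}\label{key}
Let $K\subset\M$ be compact. Let $\psi(z,w)$ be smooth and bounded on $\R^d\times\R^d$, with bounded derivatives, and equal to zero for $z\notin K$. For every regular field $w$, every continuous $\zeta:\T^d\to[-1,1]$ and every $r\in(0,1]$,
\begin{equation}\label{keyeq}
\Big|\int\zeta\Big[\nabla_z\psi(v_r,w)\cdot\nabla F_r+\tfrac12\nabla_z^2\psi(v_r,w):q_r\Big]\dd\mu\Big|\le C_{\psi,w}+C_K\|\nabla_z\psi\|_\infty(E_r+\beta_r).
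\end{equation}
The constants do not depend on $r$ or $\zeta$, and $C_K$ does not depend on $\psi$ or $w$.
\end{lemma}

\begin{proof}
Let $\mathcal C_r$ be the function $\mathcal C$ for $\varrho=\rho_r$. In this case $0\le n(k)\le C(r|k|\wedge1)^2$. Multiplying \eqref{khm} by $t/r^2$ and integrating by parts in time, we obtain
\begin{equation}\label{diss}
r^{-2}\int\mathcal C_r\dd\mu\le C\Big(\E\int_0^T|X|_1^2\dd t+E_r+\beta_r\Big).
\end{equation}

Choose $0<\ell<\operatorname{dist}(K,\R^d\setminus\M)$. If $\bar z\in K$, then $a$ is constant on the closed ball of radius $\ell$ about $\bar z$. Apply (A.1) to $z$ and $\bar z+\ell e$, and maximize over unit vectors $e$. This gives
\[(a(z)-a(\bar z))\cdot(z-\bar z)\ge\ell\,|a(z)-a(\bar z)|\qquad(z\in\R^d).\]
Since $\int\nabla^2\rho_r=0$, it follows that wherever $v_r(x)\in K$,
\begin{equation}\label{drift}
|\nabla\dv\theta_r(x)|\le Cr^{-2}\int\rho_r(x-y)\,|a(v(y))-a(v_r(x))|\dd y\le C\ell^{-1}r^{-2}\mathcal C_r(x).
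\end{equation}

For fixed $x$, the process $v_r(\cdot,x)$ is an It\^o process in $\R^d$. Its drift is $\nabla\dv\theta_r+\nabla F_r$, and its martingale part is a Brownian motion with covariance $q_r$. Apply It\^o's formula to $t\,\psi(v_r(t,x),w(t,x))$, take expectations, multiply by $\zeta(x)$, and integrate in $x$. The terminal value and the terms containing $\psi$ and $\nabla_w\psi\cdot\partial_tw$ are bounded by $C_{\psi,w}$. The term containing $\nabla_z\psi\cdot\nabla\dv\theta_r$ is bounded by \eqref{drift} and \eqref{diss}. The remaining terms form the left side of \eqref{keyeq}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mushy}(i)]
Fix $\chi\in C_c^\infty(\M)$ with $\chi\ge0$, and let $K$ be its support. It suffices to show that $\int\chi(v)\dd\mu=0$. Let $\psi$ and $w$ be as in Lemma \ref{key}.

\smallskip\noindent\textbf{Step 1: choice of scales.}
For $N\ge1$ define a measure $\pi_N$ on $(0,1]$. If $s<1$, let $\pi_N(\mathrm dr)=r^{1-2s}\mathbf 1_{(c_0/N,1)}(r)\dd r$. If $s=1$, let $\pi_N$ be the unit mass at $c_0/N$. The total masses are bounded, and direct integration gives
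\begin{equation}\label{upper}
\int(|k|\wedge r^{-1})^2\,\pi_N(\mathrm dr)\le C(|k|\wedge N)^{2s}.
\end{equation}
Moreover,
\[\Lambda_N:=\int\tr q_r\,\pi_N(\mathrm dr)\ge c\sum_{|k|\le N}|k|^{2s}b_k^2\longrightarrow\infty .\]
For $s<1$ this lower bound comes from integrating the $k$th term over $c_0/|k|\le r\le2c_0/|k|$.

The tails $t_j=\sum_{|k|>2^j}b_k^2$ are positive, and $t_j\le C4^{-\sigma j}$ by Hypothesis \ref{hB}. Hence $t_j\le2^{-\sigma}t_{j-1}$ for infinitely many $j$. For such $j$ and $N=2^j$,
\[N^{2s}t_j\le CN^{2s}(t_{j-1}-t_j)\le C\sum_{N/2<|k|\le N}|k|^{2s}b_k^2 .\]
Together with \eqref{upper}, this shows that along a sequence $N\to\infty$,
\begin{equation}\label{good}
\int\beta_r\,\pi_N(\mathrm dr)\le C\Lambda_N .
\end{equation}

\noindent\textbf{Step 2: the force has a bounded effect.}
Put $G^r=\nabla_z\psi(v_r,w)$. We claim that
\begin{equation}\label{force}
\sup_N\int\Big(E_r+\Big|\int G^r\cdot\nabla F_r\dd\mu\Big|\Big)\pi_N(\mathrm dr)<\infty .
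\end{equation}
By \eqref{upper}, the contribution of $E_r$ is at most $C\,\E\int_0^T|F|_{2s-1}|X|_1\dd t<\infty$. If $s=1$, the other term is bounded because $G^r$ is bounded and $\|\nabla F_r\|\le|F|_1$.

Let $s<1$. We have $|G|_{1-s}^2=c\int_{\R^d}\|G(\cdot+y)-G\|^2|y|^{2s-2-d}\dd y$, and $\nabla_z\psi$ is Lipschitz. Therefore
\[\Big|\int_{\T^d}G^r\cdot\nabla F_r\dd x\Big|\le|G^r|_{1-s}|F_r|_s\le C_{\psi,w}\big(1+|v_r|_{1-s}^2+|F_r|_s^2\big).\]
Since $\int_0^\infty\hat\rho(rk)^2r^{1-2s}\dd r=C|k|^{2s-2}$,
\[\int_0^\infty\big(|v_r|_{1-s}^2+|F_r|_s^2\big)r^{1-2s}\dd r=C\big(|X|_1^2+|F|_{2s-1}^2\big).\]
The right side is integrable over $\Omega\times(0,T)$, which proves \eqref{force}.

\smallskip\noindent\textbf{Step 3: passage to the limit.}
Let $\Gamma(z,w)$ be the smallest eigenvalue of $\nabla_z^2\psi(z,w)$. It is bounded and continuous, and $\nabla_z^2\psi:q_r\ge\Gamma\tr q_r$. Since $v_r\to v$ in $L^2(\mu)$, we have $\int\Gamma(v_r,w)\dd\mu\to\int\Gamma(v,w)\dd\mu$ as $r\to0$. The probability measures $\Lambda_N^{-1}\tr q_r\,\pi_N(\mathrm dr)$ concentrate at $r=0$, because $\tr q_r\le Cr^{-2}$ and $\Lambda_N\to\infty$.

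Integrate \eqref{keyeq}, with $\zeta=1$, against $\pi_N/\Lambda_N$. By \eqref{good} and \eqref{force}, in the limit
\[\int\Gamma(v,w)\dd\mu\le C\|\nabla_z\psi\|_\infty,\]
with $C$ independent of $\psi$ and $w$. By \eqref{dense}, the same inequality holds for $w=v$. For $0<\delta\le1$ choose
\[\psi(z,w)=\delta\,\chi(z)\sum_{i=1}^d\Big(1-\cos\frac{z_i-w_i}{\delta}\Big).\]
Then $\|\nabla_z\psi\|_\infty$ is bounded independently of $\delta$, while $\Gamma(z,z)=\chi(z)/\delta$. Thus $\int\chi(v)\dd\mu\le C\delta$, and we let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mushy}(ii)]
Let $m_r(k)=r|k|\wedge(r|k|)^{-1}$ and $[u]_r^2=\sum_km_r(k)^2|\hat u(k)|^2$. Then
\begin{equation}\label{mr}
r\|\nabla u_r\|\le C[u]_r,\qquad rE_r=\E\int_0^T\sum_km_r|\hat F||\hat v|\dd t,\qquad r\beta_r=\sum_km_r|k|b_k^2 .
\end{equation}
We have $m_r\le1$, and $m_r(k)\to0$ as $r\to0$ for each $k$. Hence $r\beta_r\to0$, and $[\cdot]_r\to0$ uniformly on $\mathcal K$. Choose positive integers $n_j$, with $n_{j+1}\ge4^{j+1}n_j$, so that $r_j=c_0/n_j$ satisfies
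\[r_j+r_j\beta_{r_j}+\sup_{u\in\mathcal K}[u]_{r_j}\le4^{-j}.\]
Define
\[\phi(x)=\sum_{j\ge1}2^{-j}\sin(n_jx_1).\]
For $i\ne j$ we have $m_{r_j}(n_ie_1)\le C4^{-j}$. A force of the stated form therefore splits as
\[F=\eps2^{-j}\sin(n_jx_1)+F^j,\qquad[F^j]_{r_j}\le C4^{-j}(1+|\xi|).\]
By \eqref{mr},
\[2^jr_j\nabla F_{r_j}-\eps c_0\hat\rho(c_0e_1)\cos(n_jx_1)e_1\longrightarrow0\quad\text{in }L^2(\mu).\]
By \eqref{mr} and Bessel's inequality,
\[2^jr_jE_{r_j}\le C2^{-j}+\eps\,\E\int_0^T|\hat v(t,n_je_1)|\dd t\longrightarrow0 .\]
Now take $r=r_j$ and $\zeta=\cos(n_jx_1)$ in \eqref{keyeq}, and multiply by $2^jr_j$. The right side tends to zero, and so does the term containing $q_{r_j}$. Hence
\[\int\cos^2(n_jx_1)\,\partial_{z_1}\psi(v_{r_j},w)\dd\mu\longrightarrow0 .\]
Since $v_{r_j}\to v$, the Riemann--Lebesgue lemma gives $\int\partial_{z_1}\psi(v,w)\dd\mu=0$. By \eqref{dense} we may take $w=v$. The choice $\psi(z,w)=\chi(z)\sin(z_1-w_1)$ yields $\int\chi(v)\dd\mu=0$ for every $\chi\in C_c^\infty(\M)$.
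\end{proof}

\begin{proof}[Proof of Theorem \ref{mushy}(iii)]
Here $X=X_0$ and $\hat F(k)=-M(|k|^2)\hat X(k)$. Use Lemma \ref{balance} with a Gaussian kernel, so that $n(k)=1-e^{-y|k|^2}$ with $y>0$. Drop $\mathcal C$, multiply by $e^{-\kappa t}$ with $\kappa\ge1$, and integrate in time:
\[\int_0^Te^{-\kappa t}\,\E\sum_k\big(\kappa+2M(|k|^2)\big)n(k)|\hat X(k)|^2\dd t\le\sum_kn(k)\big(|\hat u_0(k)|^2+\kappa^{-1}b_k^2\big).\]
Both sides are linear in $n$, with nonnegative terms. The symbols $1$ and $|k|^2$ are increasing limits of multiples of $1-e^{-y|k|^2}$. By \eqref{bern}, the inequality thus holds for $n(k)=L(|k|^2)$, with $L$ any complete Bernstein function. Taking $L(\tau)=\kappa\tau/(\kappa+2M(\tau))$, we get
\[\int_0^T\kappa e^{-\kappa t}\,\E|X(t)|_1^2\dd t\le|u_0|_1^2+\sum_k\frac{|k|^2b_k^2}{\kappa+2M(|k|^2)} .\]
The last sum tends to zero as $\kappa\to\infty$, by \eqref{Mcond}.

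The averages $\int_0^T\kappa e^{-\kappa t}\E X(t)\dd t$ are therefore bounded in $H^1$. They converge to $u_0$ in $\HH$, hence weakly in $H^1$. Expanding the square, we find
\[\int_0^T\kappa e^{-\kappa t}\,\E|X(t)-u_0|_1^2\dd t\longrightarrow0 .\]
Since $\chi_0$ is Lipschitz,
\[\int_0^T\kappa e^{-\kappa t}\,\E\int_{\T^d}\chi_0(\nabla X)\dd x\dd t\longrightarrow\int_{\T^d}\chi_0(\nabla u_0)\dd x>0 .\]
So the mushy region is not null.
\end{proof}

The next lemma shows that the case $s=\frac12$ of Theorem \ref{mushy}(i) is sharp.

\begin{lemma}\label{chooseM}
If $\|B\|_{1/2}<\infty$, then some complete Bernstein function satisfies \eqref{Mcond}.
\end{lemma}

\begin{proof}
By dominated convergence we can choose $N_j\ge2^j$ with $\sum_k|k|^2b_k^2/(|k|+N_j)\le2^{-j}$. Then
\[L(\tau)=\sum_{j\ge1}\frac{\tau}{\sqrt\tau+N_j}\]
is a complete Bernstein function. It satisfies $\sum_kL(|k|^2)b_k^2\le1$, and $L(\tau)/\sqrt\tau\to\infty$ as $\tau\to\infty$. Take $M(\tau)=\tau/L(\tau)$.
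\end{proof}

Thus, starting from a mushy datum, some adapted square integrable force maintains a mushy region of positive measure if and only if $\|B\|_{1/2}<\infty$.

\section{Existence and nonexistence of optimal controls}

Throughout this section we assume Hypotheses \ref{hA}, \ref{hR} and \ref{hB}. The first lemma is due to Lisei (2002, Lemma 4.1).

\begin{lemma}\label{compact}
Every sequence in $\U$ has a subsequence $(\Phi_n)$ such that, for some $\Phi\in\U$,
\begin{equation}\label{weak}
\Phi_n(t,u)\rightharpoonup\Phi(t,u)\ \text{ in }\HH\qquad\text{for all }(t,u)\in[0,T]\times\HH .
\end{equation}
\end{lemma}

\begin{proof}
A diagonal argument gives weak convergence on a countable dense set. By \eqref{adm} it extends to every point. The bounds \eqref{adm} pass to weak limits.
\end{proof}

\begin{theorem}\label{stab}
Let $\Phi_n,\Phi\in\U$ satisfy \eqref{weak}. Then $\E\sup_t\|X_{\Phi_n}-X_\Phi\|^2\to0$. If the mushy region of $X_\Phi$ is null, then also
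\[\E\int_0^T\|X_{\Phi_n}-X_\Phi\|_\V^p\dd t\longrightarrow0 .\]
\end{theorem}

\begin{proof}
Put $Y_n=X_{\Phi_n}-X_\Phi$, $v^n=\nabla X_{\Phi_n}$, $v=\nabla X_\Phi$ and $D_n=(a(v^n)-a(v))\cdot(v^n-v)\ge0$. The noise cancels in the equation for $Y_n$. Hypothesis \ref{hR} and \eqref{adm} give
\[\tfrac12\|Y_n(t)\|^2+\int_0^t\!\int_{\T^d}D_n\dd x\dd t'\le C\int_0^t\|Y_n\|^2\dd t'+\Xi_n,\]
where
\[\Xi_n=\int_0^T\|\Phi_n(t,X_\Phi)-\Phi(t,X_\Phi)\|_{\V^*}\|Y_n\|_\V\dd t .\]
The first factor tends to zero pointwise, because $\HH\subset\V^*$ is compact. It is dominated by $C(1+\|X_\Phi\|)$. Hence $\E\,\Xi_n\to0$, by the Cauchy--Schwarz inequality and \eqref{apriori}. Gronwall's lemma gives the first assertion. It also gives $D_n\to0$ in $L^1(Q)$, where $Q=\Omega\times(0,T)\times\T^d$. By \eqref{apriori}, $v^n\rightharpoonup v$ in $L^p(Q)$.

Every subsequence of $(v^n)$ has a further subsequence that generates a Young measure $(\nu_q)_{q\in Q}$; see Valadier (1990). This means that the $\nu_q$ are probability measures and
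\[\int_Q\Psi(q,v^n(q))\dd q\longrightarrow\int_Q\int_{\R^d}\Psi(q,z)\,\nu_q(\mathrm dz)\dd q\]
for every Carath\'eodory function $\Psi$ such that $\Psi(\cdot,v^n)$ is uniformly integrable. For almost every $q$, the measure $\nu_q$ has barycentre $v(q)$. Since $D_n\to0$, it is carried by $N(v(q))\cup\{v(q)\}$.

Suppose that $\nu_q\ne\delta_{v(q)}$. Then its normalized restriction to $N(v(q))$ also has barycentre $v(q)$. In finite dimensions, a barycentre lies in the convex hull of any set that carries the measure. So (A.3) gives $v(q)\in\M$.

If the mushy region is null, we conclude that $\nu_q=\delta_{v(q)}$ almost everywhere. Taking $\Psi=1\wedge|z-v(q)|$ shows that $v^n\to v$ in measure. Finally, (A.2) and Young's inequality give $|v^n|^p\le C(1+D_n+|v|^p)$. Thus $(|v^n|^p)$ is uniformly integrable, and Vitali's theorem completes the proof.
\end{proof}

In the opposite direction, an arbitrarily small constant control can remove a mushy region that the zero control leaves in place.

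\begin{lemma}\label{nonex}
Under the assumptions of Theorem \ref{mushy}(iii), $\inf_\U J_0=0$, and the infimum is not attained.
\end{lemma}

\begin{proof}
Condition \eqref{Mcond} implies $\|B\|_{1/2}<\infty$. Let $\mathcal K$ be the closure in $\HH$ of the image under $R$ of the closed unit ball of $\V$. It is compact. Take $\phi$ from Theorem \ref{mushy}(ii).

For small $\eps>0$ the constant feedback $\eps\phi$ belongs to $\U$. The force of $X_{\eps\phi}$ is $\eps\phi+R(X_{\eps\phi})$, which has the required form with $\xi=\|X_{\eps\phi}\|_\V$. Hence the mushy region of $X_{\eps\phi}$ is null, and
\[J_0(\eps\phi)=\eps^2T\|\phi\|^2\longrightarrow0\qquad(\eps\to0).\]

Suppose that $J_0(\Phi)=0$. Then $\Phi(t,X_\Phi)=0$ almost everywhere, so $X_\Phi=X_0$ by uniqueness. Also $\chi_0(\nabla X_\Phi)=0$ almost everywhere. This contradicts Theorem \ref{mushy}(iii).
\end{proof}

\begin{theorem}\label{modelthm}
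Let $u_0$ be a mushy datum. Let either $\gamma=0$ and $R=0$, or $0<\gamma<\frac12$ and $R=-(-\Delta)^\gamma$. Then $\inf_\U J_0=0$, and an optimal control for $J_0$ exists if and only if $\|B\|_{1-\gamma}=\infty$.
\end{theorem}

\begin{proof}
If $\|B\|_{1-\gamma}<\infty$, apply Lemma \ref{nonex} with $M=0$ or $M(\tau)=\tau^\gamma$. Otherwise put $s=1-\gamma$. Since $|R(X_0)|_{2s-1}\le|X_0|_1$, Theorem \ref{mushy}(i) gives $J_0(0)=0$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $a$ and $B$ satisfy Hypotheses \ref{hA} and \ref{hB}. The following are equivalent.
\begin{itemize}
\item[(a)] Problem $(\mathcal P)$ has an optimal feedback control for every $u_0\in\HH$, every $R$ satisfying Hypothesis \ref{hR}, and every cost satisfying Hypothesis \ref{hF}.
\item[(b)] The flux $a$ is strictly monotone, or $\sum_k|k|\,b_k^2=\infty$.
\end{itemize}
If (b) fails, then (a) already fails for the cost $J_0$, a smooth $u_0$, and a linear dissipative $R$ that is compact from $\V$ to $\HH$.
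\end{theorem}

\begin{proof}
If (b) fails, then $\M\ne\emptyset$ by Remark \ref{geometry}. Take a smooth mushy datum, and apply Lemmas \ref{chooseM} and \ref{nonex}.

Assume (b), and let $(\Phi_n)$ be a minimizing sequence. By Lemma \ref{compact} we may suppose that \eqref{weak} holds with a limit $\Phi^*\in\U$. The mushy region of $X_{\Phi^*}$ is null, either because $\M=\emptyset$ or by Theorem \ref{mushy}(i) with $s=\frac12$.

By Theorem \ref{stab}, along a subsequence, $X_{\Phi_n}\to X_{\Phi^*}$ in $C([0,T];\HH)$ almost surely, and in $\V$ for almost every $(\omega,t)$. By \eqref{adm} and \eqref{weak}, $\Phi_n(t,X_{\Phi_n})\rightharpoonup\Phi^*(t,X_{\Phi^*})$ in $\HH$ for almost every $(\omega,t)$. Hypothesis \ref{hF} and Fatou's lemma give
\[J(\Phi^*)\le\liminf_{n\to\infty}J(\Phi_n)=\inf_\U J .\qedhere\]
\end{proof}

\begin{remark}
Lemma \ref{nonex} contradicts Theorem 4.6 of Zong (2025), already for a globally monotone drift. It also contradicts Theorem 4.5 there. The controls $\eps\phi$ tend to zero uniformly, but $\nabla X_{\eps\phi}$ does not converge to $\nabla X_0$ in measure along any sequence $\eps\to0$. The proof given there uses the energy identity for a difference of solutions in the norm of $\V$, whereas that identity holds in the norm of $\HH$.

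Enlarging $\U$ does not help. The proof of Lemma \ref{nonex} applies to any class of adapted square integrable controls that contains the small constant controls.
\end{remark}

\section{Applications}

\subsection{Controlled widely degenerate diffusion}\label{wide}

Let $a(z)=(|z|-1)_+^{p-1}z/|z|$ in any dimension, and let $R=0$ and $u_0=0$. Hypothesis \ref{hA} holds by Remark \ref{geometry}, and $\chi_0(z)=(1-|z|)_+$. Take $b_k=c|k|^{-d/2-\delta}$ with $c,\delta>0$. Then $\|B\|_s=\infty$ exactly when $\delta\le s$. Whatever the value of $c$:
\begin{itemize}
\item If $\delta\le\frac12$, every cost in Hypothesis \ref{hF} has an optimal control, and every controlled state satisfies $|\nabla X_\Phi|\ge1$ almost everywhere.
\item If $\frac12<\delta\le1$, the zero control is optimal for $J_0$. After adding the damping $-(-\Delta)^\gamma$ with $1-\delta<\gamma<\frac12$, no control is optimal for $J_0$.
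\item If $\delta>1$, no control is optimal for $J_0$.
\end{itemize}

Nonexistence also occurs under Dirichlet conditions. Take $d=1$, $p=2$, $B=0$ and $a_1(z)=(|z|-1)_+\operatorname{sgn}z$. Let $y_\eps=X_{\eps\phi}$, with $\phi$ from Lemma \ref{nonex}. Since $\phi$ is odd, so is $y_\eps$, by uniqueness. Its restriction to $(0,\pi)$ therefore solves the Dirichlet problem, and $|\partial_xy_\eps|\ge1$ almost everywhere. The uncontrolled state is zero. As in Lemma \ref{nonex}, the infimum of $J_0$ is zero and is not attained. The flux $a_1$ satisfies conditions (H1)--(H4) of the quasilinear application in Zong (2025, Section 5).

\subsection{The geometric condition cannot be dropped}

Let $d=2$, $p=2$, $a(z)=(a_1(z_1),z_2)$, $R=0$ and $u_0=0$. Put $b_k=1/|k_2|$ if $k_1=0$, and $b_k=0$ otherwise. Then (A.1), (A.2) and Hypothesis \ref{hB} hold, and $\|B\|_{1/2}=\infty$.

Let $Z$ solve $\mathrm dZ=\partial_2^2Z\dd t+B\dd W$ with $Z(0)=0$. It does not depend on $x_1$. With $\phi$ and $y_\eps$ from Section \ref{wide},
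\[X_0=Z(t,x_2),\qquad X_{\eps\phi}=y_\eps(t,x_1)+Z(t,x_2).\]
Replace $\chi_0(z)$ by $(1-|z_1|)_+$ in \eqref{model}. The zero control then costs $T$, while $\eps\phi$ costs $\eps^2T\|\phi\|^2$. The argument of Lemma \ref{nonex} shows that no control is optimal. So Theorem \ref{main} is false without (A.3).

\subsection{A forward-backward equation}

For deterministic gradient flows of nonconvex energies, relaxation leads to Young measure solutions; see Demoulini (1996). Exact solutions may be far from unique; see H\"ollig (1983). In the following example, rough noise makes the relaxed solution exact.

\begin{corollary}
Let $p=4$, assume Hypothesis \ref{hB}, and let $\|B\|_1=\infty$. For every $d\ge1$ and $u_0\in\HH$, the equation
\[\mathrm dX=\dv\big((|\nabla X|^2-1)\nabla X\big)\dd t+B\dd W,\qquad X(0)=u_0,\]
has a solution on the given stochastic basis, with the regularity of Definition \ref{def}, such that $|\nabla X|\ge1$ almost everywhere. It is the only solution with these properties.
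\end{corollary}

\begin{proof}
The flux $a(z)=(|z|^2-1)_+z$ satisfies Hypothesis \ref{hA}, and $\M$ is the open unit ball. By Theorem \ref{mushy}(i) with $s=1$, its solution with force zero has $|\nabla X|\ge1$ almost everywhere. The two fluxes agree on $\{|z|\ge1\}$, so this process solves the stated equation. Conversely, every solution with these properties solves the monotone equation, for which uniqueness holds.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Barbu, V., Da Prato, G. (2002). The two phase stochastic Stefan problem. \emph{Probab. Theory Related Fields} 124.
\item Bechtold, F., Wichmann, J. (2022). A pathwise regularization by noise phenomenon for the evolutionary $p$-Laplace equation. arXiv:2209.13448.
\item Bertsch, M., de Mottoni, P., Peletier, L.\,A. (1986). The Stefan problem with heating: appearance and disappearance of a mushy region. \emph{Trans. Amer. Math. Soc.} 293.
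\item Bl\"omker, D., Rimmele, J. (2023). Stabilization by rough noise for an epitaxial growth model. arXiv:2309.12441.
\item Brasco, L., Carlier, G., Santambrogio, F. (2010). Congested traffic dynamics, weak flows and very degenerate elliptic equations. \emph{J. Math. Pures Appl.} 93.
\item Coayla-Teran, E.\,A., Dias de Magalh\~aes, P.\,M., Ferreira, J. (2020). Existence of optimal controls for SPDE with locally monotone coefficients. \emph{Internat. J. Control} 93; arXiv:1704.04077.
\item Constantin, P., E, W., Titi, E.\,S. (1994). Onsager's conjecture on the energy conservation for solutions of Euler's equation. \emph{Comm. Math. Phys.} 165.
\item Demoulini, S. (1996). Young measure solutions for a nonlinear parabolic equation of forward-backward type. \emph{SIAM J. Math. Anal.} 27.
\item Droniou, J., Khan, M.\,A., Le, K.-N. (2023). Numerical analysis of the stochastic Stefan problem. arXiv:2306.12668.
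\item H\"ollig, K. (1983). Existence of infinitely many solutions for a forward backward heat equation. \emph{Trans. Amer. Math. Soc.} 278.
\item Lisei, H. (2002). Existence of optimal and $\eps$-optimal controls for the stochastic Navier--Stokes equation. \emph{Nonlinear Anal.} 51.
\item Liu, W., R\"ockner, M. (2015). \emph{Stochastic Partial Differential Equations: An Introduction}. Springer.
\item R\"ockner, M., Shang, S., Zhang, T. (2024). Well-posedness of stochastic partial differential equations with fully local monotone coefficients. \emph{Math. Ann.} 390; arXiv:2206.01107.
\item Schilling, R.\,L., Song, R., Vondra\v cek, Z. (2012). \emph{Bernstein Functions: Theory and Applications}, 2nd ed. De Gruyter.
\item Valadier, M. (1990). Young measures. In \emph{Methods of Nonconvex Analysis}, Lecture Notes in Math. 1446. Springer.
\item Visintin, A. (1984). Strong convergence results related to strict convexity. \emph{Comm. Partial Differential Equations} 9.
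\item Young, L.\,C. (1969). \emph{Lectures on the Calculus of Variations and Optimal Control Theory}. Saunders.
\item Zong, G. (2025). Existence of optimal controls for stochastic partial differential equations with fully local monotone coefficients. arXiv:2501.02027.
\end{list}

\end{document}
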